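# On the Admissibility of Norm-Constrained Portfolios in the Gaussian Mean Model: A Stein Effect That Starts in Dimension Six

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein's theorem implies that the unconstrained sample mean-variance portfolio can be improved for every value of the expected returns. We ask whether this remains true under short-sale and norm constraints. Returns are Gaussian with known covariance and unknown mean. The plug-in portfolio minimizes a mean-variance, value-at-risk (VaR) or conditional value-at-risk (CVaR) criterion, evaluated at the sample mean, over a compact convex set. It is admissible if no rule obeying the same constraints dominates it out of sample.

First, we show that it is admissible on every polytope, in every dimension. Second, it is admissible on every compact convex set of dimension at most five. Third, on a smooth, positively curved set of dimension at least six, it is admissible exactly when the curvature of the boundary commutes with the tangential Hessian of the risk. Consequently, under the budget and 2-norm constraints, the mean-variance portfolio is always admissible. For a generic covariance matrix, the VaR and CVaR portfolios are inadmissible exactly when there are at least seven assets.

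Finally, for least-squares tracking with fixed asset returns and Gaussian noise, a sufficiently mild 2-norm constraint strictly improves the long-only portfolio whenever the mean of the index has a long-only replication.

**Keywords:** portfolio optimization; norm constraint; admissibility; Stein effect; tracking portfolio; CVaR (conditional value-at-risk)

## 1 Introduction

A portfolio computed from historical data inherits the errors in those data, and errors in the mean returns are especially harmful. Two remedies are widely used.

The first is shrinkage. Stein (1956) showed that, under squared error, the sample mean of a Gaussian vector is inadmissible exactly when the dimension is at least three. This theorem motivates shrinkage portfolios such as that of Jorion (1986). Its appeal is that the improvement holds whatever the true mean is.

The second remedy is to constrain the weights. Jagannathan and Ma (2003) related the short-sale constraint to shrinkage, and DeMiguel et al. (2009) extended this idea to norm constraints. Gotoh and Takeda (2011) connected norm constraints with robust optimization and studied them in VaR and CVaR minimization. In their tracking experiments, a tuned 2-norm constraint helped even when short sales were already prohibited. They expected similar gains for many other risk criteria.

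This raises the question of whether the two remedies can be combined at no cost. Once a portfolio is constrained, can a further norm constraint, a robust counterpart, or any other use of the data improve it for all expected returns? We study this question for Gaussian returns with known covariance.

The closest results concern a Gaussian linear coefficient in a stochastic program. Davarnia and Cornuéjols (2017) showed that Stein's effect can disappear under constraints, proving admissibility for an isotropic quadratic objective on a Euclidean ball. Basu, Nguyen and Sun (2021) proved admissibility for linear objectives on compact sets. For an isotropic quadratic objective on a box they proved it in dimensions up to four, and left higher dimensions open.

A related literature studies least squares when the true parameter satisfies the constraint. There, constrained least squares is admissible up to a universal factor (Chatterjee 2014), but it can be far from minimax (Zhang 2013; Prasadan and Neykov 2024). Tightening a correct constraint can even increase its error (Al-Ghattas 2026). Our concern is exact admissibility, and our main results leave the mean unrestricted.

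Within the Gaussian model, and among rules that obey the same constraints, we obtain the following results.

- **Polytopes admit no Stein effect in any dimension** (Theorem 1). This covers the short-sale, 1-norm, ∞-norm and D-norm constraints, and it settles the box problem of Basu, Nguyen and Sun. In particular, no way of choosing and tuning an additional norm constraint dominates the long-only plug-in portfolio.

- **No compact convex set admits a Stein effect below dimension six** (Theorem 2).

- **The effect returns in dimension six** (Theorem 3). It is enough to have one smooth, positively curved boundary point at which two symmetric matrices fail to commute. For smooth, positively curved sets this condition is also necessary. It holds generically for 2-norm-constrained VaR and CVaR, and never for the mean-variance criterion.

- **The 2-norm constraint does help when the short-sale constraint is correct** (Theorem 4). This holds in least-squares tracking for every fixed return matrix with distinct columns, including matrices with more assets than observations.

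Section 2 formulates the problem. Section 3 states the main theorems and specializes them to VaR and CVaR. Section 4 treats tracking portfolios, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Decision-Theoretic View on the Norm Constraint

### 2.1 Plug-in Portfolios

Let $R_1,\dots,R_T$ be independent $\mathrm N(\mu,\Sigma)$ return vectors of $n\ge2$ assets. The matrix $\Sigma$ is known and positive definite, and $\mu\in\mathbb R^n$ is unknown. The out-of-sample risk of a portfolio $\pi$ is

$$-\mu^\top\pi+\varphi(\pi^\top\Sigma\pi). \tag{1}$$

The mean-variance criterion has $\varphi(v)=\gamma v/2$ with $\gamma>0$. Both $\beta$-VaR, for $1/2<\beta<1$, and $\beta$-CVaR, for $0<\beta<1$, have $\varphi(v)=\kappa\sqrt v$ with $\kappa>0$ depending on $\beta$.

Let $e=(1,\dots,1)^\top$, and let $\Pi$ be a nonempty compact convex subset of $\{e^\top\pi=1\}$. The main example is

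$$\Pi=\{\pi:\ e^\top\pi=1,\ A\pi\le b,\ \|\pi\|\le C\}. \tag{2}$$

The *plug-in portfolio* minimizes (1) over $\Pi$ after $\mu$ is replaced by the sample mean $\bar\mu$.

A *rule* is a measurable, possibly randomized, map from the data to $\Pi$. It is evaluated by the expectation of (1). One rule *dominates* another if this expectation is no larger for every $\mu$ and smaller for some $\mu$. A rule that is not dominated is *admissible*.

The competitors include all shrinkage and robust portfolios that take values in $\Pi$. They also include portfolios with an extra norm constraint whose parameters are tuned on the data.

### 2.2 Relation to a Canonical Problem

Write $|\cdot|$ for the Euclidean norm. Let $K\subset\mathbb R^N$ be nonempty, compact and convex, and let $\rho:\mathbb R^N\to\mathbb R$ be convex. In the *canonical problem* we observe $y\sim\mathrm N(\theta,I)$, with $\theta\in\mathbb R^N$ unknown. We choose $x\in K$ and incur the loss

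$$\ell(\theta,x)=\rho(x)-\langle\theta,x\rangle .$$

The expected loss of a rule $\delta$ is denoted by $\mathcal L(\theta,\delta)$. The plug-in rule $\hat x(y)$ is a measurable choice of maximizer in

$$h(y)=\max_{x\in K}\{\langle y,x\rangle-\rho(x)\}. \tag{3}$$

The function $h$ is convex and Lipschitz, and $\hat x=\nabla h$ almost everywhere. Thus ties do not matter.

**Proposition 1** *Let $N=n-1$. Let $\pi_0=\Sigma^{-1}e/(e^\top\Sigma^{-1}e)$ and $v_0=\pi_0^\top\Sigma\pi_0$. Choose an $n\times N$ matrix $F$ with $e^\top F=0$ and $F^\top\Sigma F=TI$. The plug-in portfolio is admissible if and only if $\hat x$ is admissible for*

$$K=\{x:\pi_0+Fx\in\Pi\},\qquad \rho(x)=\varphi(v_0+T|x|^2).$$

**Proof.** Put $\theta=F^\top\mu$ and $\zeta=\pi_0^\top\mu$. The pair $(\theta,\zeta)$ is an invertible linear function of $\mu$. Since $F^\top\Sigma\pi_0=0$, the value of (1) at $\pi_0+Fx$ is $\ell(\theta,x)-\zeta$.

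The statistic $y=F^\top\bar\mu$ has law $\mathrm N(\theta,I)$, and the plug-in portfolio is $\pi_0+F\hat x(y)$. Hence a rule dominating $\hat x$ gives a dominating portfolio.

Conversely, the remaining data $\pi_0^\top\bar\mu$ and $(R_t-\bar\mu)_t$ are independent of $y$, and their law depends only on $\zeta$. Given a dominating portfolio rule, fix a value of $\zeta$ at which it is somewhere strictly better. For that $\zeta$, it is a randomized rule based on $y$ that dominates $\hat x$. □

## 3 Admissibility of Norm-Constrained Risk Minimization

### 3.1 Polyhedral Constraints and Low Dimensions

The first two theorems hold in the canonical problem for every finite convex $\rho$.

**Theorem 1** *If $K$ is a polytope, then $\hat x$ is admissible, whatever the dimension $N$.*

**Theorem 2** *If $N\le5$, then $\hat x$ is admissible for every compact convex set $K$.*

See the Appendix for the proofs. Both construct priors for which $\hat x$ is nearly a Bayes rule. For Theorem 1, the prior is adapted to the polytope. Wherever two vertices have nearly the same return, the prior is constant in the direction joining them. The posterior mean may shrink the observation, but this has almost no effect on the decision.

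### 3.2 Curved Constraints

Suppose that $K$ has nonempty interior. We call $x\in\partial K$ *regular* if $\partial K$ and $\rho$ are $C^\infty$ near $x$ and all principal curvatures at $x$ are positive. Let $\nu$ be the outward unit normal. Two symmetric operators act on the tangent space at a regular point:

$$S_x=D\nu(x),\qquad H_x=P_x\nabla^2\rho(x)P_x,$$

where $P_x$ is the orthogonal projection onto that space. The first describes the curvature of the constraint, and the second the curvature of the risk. We call a regular point *twisted* if

$$S_xH_x\ne H_xS_x .$$

**Theorem 3** *Let $N\ge6$.*

*(a) If $K$ has a twisted point, then there is a nonrandomized rule $\delta$ with values in $K$ such that $\mathcal L(\theta,\delta)<\mathcal L(\theta,\hat x)$ for every $\theta\in\mathbb R^N$.*

*(b) If every boundary point is regular and none is twisted, then $\hat x$ is admissible.*

Together with Theorem 2, this gives a complete answer when all boundary points are regular: **the plug-in rule is inadmissible exactly when $N\ge6$ and some boundary point is twisted.**

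The mechanism differs from ordinary shrinkage. Changing $\hat x(y)$ by a vector field $w(y)$ changes the expected loss by the expectation of an in-sample cost plus $\operatorname{div}w$. When the constraint binds, an inward move has a first-order cost, whereas a move along the boundary has a second-order cost. A twist makes it possible to obtain negative divergence from tangential moves alone. To first order, the dominating rule keeps the norm of the portfolio unchanged and slides the portfolio along the constraint.

**Corollary 1** *Let $N\ge6$, and let $\rho$ be convex and $C^\infty$. Then $\hat x$ is admissible on every ellipsoid if and only if $\rho$ is a nonnegative multiple of $|x|^2$ plus an affine function.*

**Proof.** For such $\rho$, every $H_x$ is scalar, so Theorem 3(b) applies.

Conversely, every point, normal direction and positive definite $S_x$ are realized by some ellipsoid. By Theorem 3(a), the compression of $\nabla^2\rho(x)$ to each hyperplane commutes with all positive definite operators, and so is scalar. Any two vectors lie in a common hyperplane, so $\nabla^2\rho(x)=\lambda(x)I$. Finally, $\partial_j\lambda=\partial_i(\partial_i\partial_j\rho)=0$ for $i\ne j$, so $\lambda$ is constant. □

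### 3.3 VaR and CVaR under Quadratic Norms

Let $\|\pi\|_Q=(\pi^\top Q\pi)^{1/2}$ with $Q$ positive definite. The 2-norm corresponds to $Q=I$. Define $B$ and $c$ by

$$B=F^\top QF,\qquad \pi_0+Fc=\frac{Q^{-1}e}{e^\top Q^{-1}e}.$$

Assume that $r^2:=C^2-(e^\top Q^{-1}e)^{-1}>0$. In canonical coordinates, the constraint $\|\pi\|_Q\le C$ is the ellipsoid

$$(x-c)^\top B(x-c)\le r^2. \tag{4}$$

We call $(Q,\Sigma)$ *exceptional* in either of the following cases:

- $c=0$, and $B$ has at most two distinct eigenvalues;
- $c\neq0$ is an eigenvector of $B$, and $B$ is scalar on $c^\perp$.

In both cases $B$ has at most two distinct eigenvalues. For the 2-norm, the eigenvalues of $B$ are $T$ times the reciprocals of those of $\Sigma$ compressed to $e^\perp$. The pair is therefore not exceptional whenever this compression has at least three distinct eigenvalues.

**Proposition 2** *Consider VaR or CVaR, with $N\ge3$. If $(Q,\Sigma)$ is exceptional, the ellipsoid (4) has no twisted point. Otherwise its twisted points are dense in its boundary.*

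**Proof.** The Hessian of $\rho(x)=\kappa(v_0+T|x|^2)^{1/2}$ is a scalar matrix minus a positive multiple of $xx^\top$. Put $z=x-c$. The normal is parallel to $Bz$, and $S_x=P_xBP_x/|Bz|$.

Hence $x$ is untwisted exactly when $P_xx$ is zero or an eigenvector of $S_x$. In terms of exterior products, this says that $x\wedge Bz\wedge BP_xx=0$. Set $u(z)=|Bz|^2Bc-\langle Bc,z\rangle B^2z$. Using $z^\top Bz=r^2$, the condition becomes

$$(z+c)\wedge Bz\wedge\bigl(u(z)-r^2B^2z\bigr)=0. \tag{5}$$

In the two exceptional cases, all three factors lie in $\operatorname{span}(z,Bz)$ or in $\operatorname{span}(z,c)$, respectively. So (5) holds.

Conversely, suppose that (5) holds on a nonempty open part of the boundary. By analyticity it holds on the whole boundary. Its odd and even parts in $z$ give

$$r^2\,z\wedge Bz\wedge B^2z=c\wedge Bz\wedge u(z),\qquad z\wedge Bz\wedge u(z)=r^2\,c\wedge Bz\wedge B^2z. \tag{6}$$

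If $c=0$, the first identity and the Vandermonde determinant rule out three distinct eigenvalues.

Let $c\ne0$. When $z$ is an eigenvector of $B$, the first identity gives $c\wedge z\wedge Bc=0$. Eigenvectors span $\mathbb R^N$ and $N\ge3$, so $Bc=\lambda_0c$ for some $\lambda_0>0$.

Suppose that $B$ has distinct eigenvalues $\lambda_1,\lambda_2$ on $c^\perp$. Take $z$ in the plane of two corresponding eigenvectors, with both components nonzero. The second identity gives $\lambda_0|Bz|^2=r^2\lambda_1\lambda_2$. But $|Bz|^2/r^2$ takes every value strictly between $\lambda_1$ and $\lambda_2$, which is a contradiction. □

**Corollary 2** *In the model of Section 2.1, let $\Pi=\{e^\top\pi=1,\ \|\pi\|_Q\le C\}$ contain more than one point.*

*(a) The mean-variance plug-in portfolio is admissible for every $n$.*

*(b) The VaR and CVaR plug-in portfolios are inadmissible if and only if $n\ge7$ and $(Q,\Sigma)$ is not exceptional.*

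*(c) The inadmissibility in (b) persists when constraints $A\pi\le b$ are added, provided that some $\pi\in\Pi$ with $\|\pi\|_Q=C$ satisfies them strictly.*

This follows from Propositions 1 and 2 and Theorems 2 and 3. Part (c) applies to the short-sale constraint combined with $\|\pi\|_2\le C$ whenever $n^{-1/2}<C<1$. Table 1 collects the conclusions.

Table 1: Numbers of assets for which the plug-in portfolio is admissible

| Constraint in addition to the budget | Mean-variance | VaR and CVaR |
|---|---|---|
| Short-sale, 1-norm, ∞-norm or D-norm | all $n$ | all $n$ |
| $\Sigma$-norm | all $n$ | all $n$ |
| 2-norm, $C>n^{-1/2}$ | all $n$ | exactly $n\le6$ |
| Short-sale and 2-norm, $n^{-1/2}<C<1$ | $n\le6$; larger $n$ not decided here | exactly $n\le6$ |

The inadmissibility statements assume that $(I,\Sigma)$ is not exceptional.

## 4 Application to Tracking Portfolio

Let $X$ be a fixed $T\times n$ matrix of asset returns with distinct columns $x_1,\dots,x_n$, where $n\ge2$. The observed index returns are $y\sim\mathrm N(\theta,\sigma^2I)$, with $\sigma>0$ fixed. Let $\Delta=\{\pi\ge0,\ e^\top\pi=1\}$. For $n^{-1/2}\le C\le1$, let $\hat\pi_C$ solve

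$$\min\{|y-X\pi|^2:\ \pi\in\Delta,\ \|\pi\|_2\le C\}. \tag{7}$$

The fitted vector $X\hat\pi_C$ is unique. At $C=1$ only the budget and short-sale constraints matter.

We evaluate a portfolio by $\mathbb E|X\hat\pi_C-\theta|^2$. Up to an additive constant, this is its squared tracking error against an independent draw of the index at the same asset returns.

**Theorem 4** *(a) If $\theta$ ranges over $\mathbb R^T$, no long-only rule dominates $\hat\pi_1$.*

*(b) There is $C_0<1$, depending only on $X$ and $\sigma$, such that*

$$\mathbb E|X\hat\pi_C-\theta|^2<\mathbb E|X\hat\pi_1-\theta|^2\qquad\text{for all }C\in(C_0,1)\text{ and all }\theta\in X\Delta .$$

See the Appendix for the proof. Part (b) is a least-squares counterpart of the experimental finding of Gotoh and Takeda (2011). Part (a) shows that the gain must be offset by a loss at some index whose mean has no long-only replication.

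**Remark 1** The same $C$ works for all $\theta\in X\Delta$, including those that the norm constraint excludes. By comparison, the useful ridge parameters in the existence theorem of Hoerl and Kennard (1970) depend on the unknown coefficients. The idea of improving an estimator by moving it away from the boundary of a restricted parameter space appears in Charras and van Eeden (1991). Part (b) shows that the ordinary 2-norm constraint makes such a move, whatever the correlations among the assets.

## 5 Concluding Remarks

For Gaussian returns with known covariance, the shape of a norm constraint determines whether a uniform improvement remains available. Polyhedral norms leave none. Smooth, positively curved norms leave one exactly when the dimension is at least six and the two curvatures fail to commute somewhere.

These results concern the existence of an improvement. We have not shown that the gains in Theorems 3 and 4 are numerically large. An admissible portfolio may also be beaten substantially over a restricted range of means.

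Our VaR and CVaR portfolios use the Gaussian formula (1). Scenario-based versions and unknown covariance matrices are not covered. It also remains to classify sets that are neither polyhedral nor smooth and have no twisted point, as in the undecided entry of Table 1.

## A Proofs of Theorems

**On the Method of Proof.** Throughout, $g$ is a standard Gaussian vector, and $L$ bounds the subgradients of $\rho$ on $K$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed problem, but not on parameters that tend to a limit.

Admissibility is proved by the method of Blyth (1951). The use of gradient estimates for the prior follows ideas of Brown (1971).

All our priors are positive Lipschitz functions $q$ with exponentially decaying tails. They are not normalized. Put $p(y)=\mathbb Eq(y+g)$. The posterior mean $m(y)$ satisfies

$$m(y)-y=\nabla p(y)/p(y)=\mathbb E[\nabla\log q(\theta)\mid y].$$

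Define

$$D(m,y)=h(m)-h(y)-\langle\hat x(y),m-y\rangle,\qquad \mathcal E(q)=\int D(m(y),y)\,p(y)\,dy .$$

Equivalently, $D(m,y)=\ell(m,\hat x(y))-\min_K\ell(m,\cdot)$. As a function of $m$, it is convex, nonnegative and Lipschitz with constant $\operatorname{diam}K$. It vanishes at $m=y$. Convexity of $h$ also gives

$$D(m,y)\le\langle m-y,\hat x(m)-\hat x(y)\rangle. \tag{8}$$

**Lemma 1** *Suppose that a sequence of priors $q_j$ is bounded below on each ball by a positive constant independent of $j$. If $\mathcal E(q_j)\to0$, then $\hat x$ is admissible.*

**Proof.** The loss is affine in $\theta$. Conditioning on $y$ therefore gives, for every rule $\delta$,

$$\int\{\mathcal L(\theta,\hat x)-\mathcal L(\theta,\delta)\}\,q_j(\theta)\,d\theta\le\mathcal E(q_j).$$

Expected losses are continuous in $\theta$ because $K$ is compact. If $\delta$ dominated $\hat x$, the expression in braces would be nonnegative everywhere and bounded away from zero on some ball. The left side would then be bounded below by a positive constant. □

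### Proof of Theorem 1

We may assume that $K$ has at least two vertices. Let $\mathcal A$ be the set of nonzero differences of vertices.

*Step 1: the directions in which the decision can change.* Write $\hat x(y)$ as a convex combination of vertices. Each vertex $v$ with positive weight satisfies

$$\langle y,v'-v\rangle\le L\operatorname{diam}K\qquad\text{for every vertex }v'.$$

Otherwise, moving its weight to $v'$ would increase the objective in (3).

Put $\Lambda=(L+1)\operatorname{diam}K$. If $|m-y|\le1$, then both $\hat x(m)$ and $\hat x(y)$ are convex combinations of vertices $v$ with $\langle y,v\rangle\ge\max_K\langle y,\cdot\rangle-\Lambda$. Their difference is thus a convex combination of $0$ and vectors $a\in\mathcal A$ with $|\langle a,y\rangle|\le\Lambda$. By (8), whenever $|m(y)-y|\le1$,

$$D(m(y),y)\,p(y)\le\sum_{a\in\mathcal A:\ |\langle a,y\rangle|\le\Lambda}|\langle a,\nabla p(y)\rangle|. \tag{9}$$

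*Step 2: a function that is constant in these directions.* Let $\mathcal F$ consist of $\mathbb R^N$ and all intersections of the hyperplanes $a^\perp$, $a\in\mathcal A$. This family is finite. Two seminorms on $\mathbb R^N$ with the same kernel are equivalent, so there is $\Gamma\ge1$ such that

$$\operatorname{dist}(y,E\cap a^\perp)^2\le\Gamma\{\operatorname{dist}(y,E)^2+\langle a,y\rangle^2\}$$

for all $y\in\mathbb R^N$, $E\in\mathcal F$ and $a\in\mathcal A$.

Let $P_E$ be the orthogonal projection onto $E$. Set $\epsilon=1/(2\Gamma+2)$ and

$$G(y)=\max_{E\in\mathcal F}\{|P_Ey|^2+\epsilon^{\dim E}\}=|y|^2+\max_{E\in\mathcal F}\{\epsilon^{\dim E}-\operatorname{dist}(y,E)^2\}.$$

Then $|y|^2\le G(y)\le|y|^2+1$, and $|\nabla G(y)|\le2|y|$ almost everywhere.

Suppose that $\langle a,y\rangle^2<\epsilon^N$, and let $E$ attain the maximum, with $d=\dim E$. Comparison with $\mathbb R^N$ shows that $\operatorname{dist}(y,E)^2\le\epsilon^d$. If $E\not\subset a^\perp$, then $E'=E\cap a^\perp$ has dimension $d-1$, and

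$$\epsilon^{d-1}-\operatorname{dist}(y,E')^2\ge\epsilon^{d-1}-2\Gamma\epsilon^d=2\epsilon^d .$$

This contradicts the choice of $E$. Every maximizing $E$ therefore lies in $a^\perp$, and so

$$\langle a,\nabla G(y)\rangle=0\qquad\text{for almost every }y\text{ with }\langle a,y\rangle^2<\epsilon^N. \tag{10}$$

*Step 3: the priors.* Take $q(\theta)=\exp\{-G(\theta/r)\}$ and let $r\to\infty$. This prior is within a constant factor of $\exp(-|\theta|^2/r^2)$. Comparing the two posteriors gives $\mathbb E[\,|\theta|\mid y]\lesssim1+|y|$. Since $|\nabla\log q(\theta)|\le2|\theta|/r^2$, we have

$$|m(y)-y|\lesssim\frac{1+|y|}{r^2},\qquad p(y)\le\exp\Bigl(-\frac{|y|^2}{r^2+2}\Bigr).$$

The contribution of $\{|y|>r^{3/2}\}$ to $\mathcal E(q)$ therefore tends to zero.

On $\{|y|\le r^{3/2}\}$, inequality (9) applies for large $r$. We have $\nabla p(y)=\mathbb E\nabla q(y+g)$ and $|\nabla q|\le1$. By (10), each term in (9) is at most

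$$\mathbb P\{|\langle a,g\rangle|\ge\epsilon^{N/2}r-\Lambda\}.$$

This probability is exponentially small in $r^2$, while the region has volume $O(r^{3N/2})$. Hence $\mathcal E(q)\to0$, and Lemma 1 applies. □

### Proof of Theorem 2

*Step 1: radial curvature of $h$.* Write $\bar y=y/|y|$. We claim that, for $s\ge1$ and $0\le d\le s/2$,

$$\int_{s\le|y|\le2s}\{h(y+d\bar y)+h(y-d\bar y)-2h(y)\}\,dy\lesssim d^2s^{N-3}. \tag{11}$$

The constant will depend only on $N$, $L$ and $\max_K|x|$. Adding $\epsilon|x|^2$ to $\rho$ changes $h$ uniformly by $O(\epsilon)$. It therefore suffices to prove (11) for strongly convex $\rho$, in which case $\nabla h=\hat x$ is Lipschitz.

The optimality condition for (3) gives $y=b+u$, where $b\in\partial\rho(\hat x(y))$ and $u$ is in the normal cone of $K$ at $\hat x(y)$. The same condition shows that $\hat x(y+tu)=\hat x(y)$ for $t\ge-1$. Thus $\nabla^2h(y)u=0$ almost everywhere. Since $\nabla^2h$ is symmetric and positive semidefinite,

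$$\langle y,\nabla^2h(y)y\rangle=\langle b,\nabla^2h(y)b\rangle\le L^2\operatorname{div}\hat x(y).$$

Write the second difference in (11) as an integral of the second derivative along the ray, and use polar coordinates. The left side of (11) is then at most a constant times

$$d^2\int_{s/2\le|y|\le3s}\langle\bar y,\nabla^2h(y)\bar y\rangle\,dy\lesssim\frac{d^2}{s^2}\int_{|y|\le3s}\operatorname{div}\hat x(y)\,dy .$$

Since $\hat x$ is bounded, the divergence theorem bounds the last integral by $O(s^{N-1})$. This proves (11).

*Step 2: the priors.* For $0<\eta\le1\le r$, take

$$q(\theta)=(1+|\theta|)^{-\eta}\exp(-|\theta|/r).$$

Then $|\nabla\log q(\theta)|\le\eta/(1+|\theta|)+1/r\le2$. Hence $q(y+g)/q(y)$ lies between $\exp(-2|g|)$ and $\exp(2|g|)$. Using also $1+|y|\le(1+|y+g|)(1+|g|)$, we obtain

$$p(y)\asymp q(y),\qquad |m(y)-y|\le c_1\Bigl(\frac{\eta}{1+|y|}+\frac1r\Bigr),$$

where $c_1\ge1$ does not depend on $\eta$ or $r$. By rotational symmetry, $m(y)-y$ is parallel to $y$.

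On a shell $s\le|y|\le2s$ with $s\ge4c_1$, put $d=c_1(\eta/s+1/r)$. Then $d\le s/2$. Convexity and nonnegativity of $D(\cdot,y)$ give

$$D(m(y),y)\le D(y+d\bar y,y)+D(y-d\bar y,y).$$

The right side is the integrand in (11). Summing over $s=4c_12^j$, $j\ge0$, and adding the central ball, we get

$$\mathcal E(q)\lesssim\eta+\frac1r+\sum_s s^{N-5-\eta}\exp(-s/r)\Bigl(\eta^2+\frac{s^2}{r^2}\Bigr).$$

For $N\le5$, the right side is $O(\eta+r^{-\eta})$. Let $\eta\to0$ with $r=\eta^{-1/\eta}$, and apply Lemma 1. □

### Proof of Theorem 3

*Coordinates on the observations.* Let $x(\xi)$ be a local parametrization of the regular part of $\partial K$. Write $\nu=\nu(x(\xi))$ and $b=\nabla\rho(x(\xi))$, and define

$$Y(t,\xi)=b(\xi)+t\nu(\xi),\qquad t>0 .$$

The point $x(\xi)$ satisfies the optimality condition for (3) at $Y(t,\xi)$. Any other maximizer would lie in the supporting hyperplane at $x(\xi)$, which positive curvature rules out. Hence

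$$\hat x(Y(t,\xi))=x(\xi), \tag{12}$$

and $Y$ is injective.

The absolute Jacobian $J$ of $Y$ equals $\det(H_x+tS_x)$ times the area element of the parametrization. It is positive, so $Y$ is a diffeomorphism onto an open set. For $t\ge1$ and $\xi$ in a compact set, $J\asymp t^{N-1}$ and $(DY)^{-1}$ is bounded.

Consider the 1-form $\omega=\langle\nu,db\rangle$, whose coefficients are $\omega_i=\langle\nu,\partial_ib\rangle$. Differentiation gives

$$\partial_i\omega_j-\partial_j\omega_i=\langle\partial_i\nu,\partial_jb\rangle-\langle\partial_j\nu,\partial_ib\rangle=\langle(H_xS_x-S_xH_x)\partial_ix,\partial_jx\rangle. \tag{13}$$

Thus $x$ is twisted exactly when $d\omega\ne0$ at $x$.

**Part (a).** Choose the parametrization so that it is defined on a neighborhood of $\{|\xi|\le1\}$ and

$$\tau:=\partial_1\omega_2-\partial_2\omega_1$$

does not vanish there.

*Step 1: a tangential field with negative divergence.* For $i=1,2$, define the vector fields $Z_i=\partial_i-\omega_i\partial_t$. They have zero divergence in the coordinates $(t,\xi)$, and

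$$\langle Z_iY,\nu\rangle=0,\qquad Z_1Z_2-Z_2Z_1=-\tau\,\partial_t. \tag{14}$$

Recovering a missing direction from a commutator is the classical device behind the theorem of Chow (1939).

Put $j(t)=\max\{1-1/t,0\}$ and $k(\xi)=\max\{1-|\xi|^2,0\}$, and set

$$f=\frac{t^{N-5}j^4k^4}{\tau},\qquad w=\frac{(Z_2f)\,Z_1Y-(Z_1f)\,Z_2Y}{J},\qquad a=t^{-6}j^6k^6 .$$

Regard $w$ and $a$ as functions of $y=Y(t,\xi)$, and extend them by zero. Their supports lie in the closed set $Y([1,\infty)\times\{|\xi|\le1\})$, so the extensions are $C^1$ on $\mathbb R^N$.

We have $|Z_if|\lesssim t^{N-5}j^3k^3$ and $|Z_iY|\lesssim t$ on this set. Together with (14), this gives

$$\langle w,\nu\rangle=0,\qquad |w|^2\lesssim a. \tag{15}$$

The change-of-variables formula for divergence and (14) give

$$\operatorname{div}w=\frac{Z_1Z_2f-Z_2Z_1f}{J}=-\frac{\tau\,\partial_tf}{J}=-\frac{t^{N-6}j^3k^4}{J}\Bigl\{(N-5)j+\frac4t\Bigr\}.$$

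Since $N\ge6$, the expression in braces is at least $j+1/t=1$ for $t\ge1$. Therefore, for some $c_2>0$,

$$\operatorname{div}w\le-c_2\,t^{-5}j^3k^4. \tag{16}$$

*Step 2: a feasible rule.* Define

$$\delta(y)=\hat x(y)+W(y),\qquad W=\epsilon w-M\epsilon^2a\nu .$$

There is $r_0>0$ such that $K$ contains the ball of radius $r_0$ centered at $x(\xi)-r_0\nu(\xi)$ for every $|\xi|\le1$. By (15), we can fix $M$ with $|w|^2\le r_0Ma$. For small $\epsilon$, the quantity $s=M\epsilon^2a$ is at most $r_0$ everywhere. On the support of $W$,

$$|W+r_0\nu|^2=\epsilon^2|w|^2+(r_0-s)^2\le r_0s+(r_0-s)^2\le r_0^2 .$$

Hence $\delta(y)\in K$ for every $y$.

*Step 3: comparison of expected losses.* The field $W$ is bounded and $C^1$, and its derivatives grow at most polynomially. Gaussian integration by parts (Stein 1981) gives $\mathbb E\langle y-\theta,W(y)\rangle=\mathbb E\operatorname{div}W(y)$. Thus

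$$\mathcal L(\theta,\delta)-\mathcal L(\theta,\hat x)=\mathbb E\bigl[\ell(y,\delta(y))-\ell(y,\hat x(y))+\operatorname{div}W(y)\bigr]. \tag{17}$$

At $y=b+t\nu$, Taylor's formula and (15) give, for small $\epsilon$,

$$\ell(y,\delta)-\ell(y,\hat x)=\rho(x+W)-\rho(x)-\langle b,W\rangle+tM\epsilon^2a\lesssim\epsilon^2t^{-5}j^6k^6 .$$

Since $(DY)^{-1}$ is bounded, we also have $|\operatorname{div}(a\nu)|\lesssim t^{-6}j^5k^5$.

Combining these bounds with (16), the integrand in (17) is at most

$$-(c_2\epsilon-c_3\epsilon^2)\,t^{-5}j^3k^4$$

on the support of $W$, for a constant $c_3$. It is zero elsewhere. For small $\epsilon>0$ it is therefore nonpositive everywhere and negative on an open set. Its expectation is negative for every $\theta$.

**Part (b).**

*Step 1: a potential for the normal field.* The boundary is diffeomorphic to a sphere of dimension at least five, so it is simply connected. By (13), $\omega=d\chi$ for a smooth function $\chi$ on $\partial K$.

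The map $Y(t,x)=\nabla\rho(x)+t\nu(x)$ is now defined on all of $(0,\infty)\times\partial K$. By the optimality condition, its image contains $\{|y|>L\}$. On this image, define

$$U(Y(t,x))=t+\chi(x).$$

Then $dU=dt+\omega=\langle\nu,dY\rangle$, so $\nabla U=\nu$.

For large $|y|$ and each nonzero multi-index $\alpha$,

$$U(y)=|y|+O(1),\qquad |\partial^\alpha U(y)|\lesssim|y|^{1-|\alpha|}. \tag{18}$$

To verify the derivative bounds, consider the maps $(s,x)\mapsto Y(\lambda s,x)/\lambda$ on $[1/2,2]\times\partial K$. As $\lambda\to\infty$, they converge in $C^\infty$ to the diffeomorphism $(s,x)\mapsto s\nu(x)$. Their inverses thus have uniformly bounded derivatives of each order. In these coordinates $U/\lambda=s+\chi(x)/\lambda$, which gives (18).

*Step 2: an ideal marginal density.* Fix a smooth nondecreasing $\psi$ with $\psi(s)=0$ for $s\le1$ and $\psi(s)=s$ for $s\ge2$. For large $r$, define

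$$p_0(y)=\exp\{-\psi(U(y)/r)\}$$

on $\{|y|>L\}$, and let $p_0=1$ elsewhere. This function is smooth. By (18),

$$|\partial^\alpha p_0|\lesssim r^{-|\alpha|}p_0,\qquad \int p_0\lesssim r^N. \tag{19}$$

Put $m_0(y)=y+\nabla\log p_0(y)$. Either $m_0(y)=y$, or $y=Y(t,x)$ with $t\ge r/2$ and $m_0(y)=Y(t',x)$ with $|t'-t|\lesssim1/r$. By (12), in both cases

$$D(m_0(y),y)=0. \tag{20}$$

*Step 3: a prior with nearly this marginal.* Let $\mathcal D=\frac12\sum_i\partial^2/\partial y_i^2$, and set

$$q=\sum_{i=0}^{N}\frac{(-\mathcal D)^ip_0}{i!}.$$

By (19), $p_0/2\le q\le2p_0$ for large $r$.

Let $\mathcal P_sf(y)=\mathbb Ef(y+\sqrt s\,g)$ be the heat semigroup. A telescoping sum gives

$$\frac{d}{ds}\,\mathcal P_s\sum_{i=0}^N\frac{(-s\mathcal D)^ip_0}{i!}=\frac{(-s)^N}{N!}\,\mathcal P_s\mathcal D^{N+1}p_0 .$$

Since $\nabla\log p_0$ is uniformly bounded, $\mathcal P_sp_0\lesssim p_0$ for $s\le1$. Integrate this identity and its gradient over $s\in[0,1]$. As $p=\mathcal P_1q$, (19) yields

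$$|p-p_0|+|\nabla p-\nabla p_0|\lesssim r^{-2N-2}p_0 .$$

It follows that $|m-m_0|\lesssim r^{-2N-2}$. By (19), (20) and the Lipschitz property of $D$, we have $\mathcal E(q)\lesssim r^{-N-2}$. Lemma 1 completes the proof. □

### Proof of Theorem 4

Rescale so that $\sigma=1$. With $\rho(x)=|x|^2/2$, we have $|x-\theta|^2=2\ell(\theta,x)+|\theta|^2$. Part (a) is thus Theorem 1 for $K=X\Delta$.

For part (b), let $h_C$ be the function (3) for the set $\{X\pi:\pi\in\Delta,\ \|\pi\|_2\le C\}$. Put $\epsilon=1-C$ and

$$f_i(y)=\max\Bigl\{0,\ \min_{j\ne i}\langle y-x_i,x_i-x_j\rangle\Bigr\}.$$

*Step 1: sensitivity of the optimal value.* We show that, as $\epsilon\downarrow0$,

$$\frac{h_1(y)-h_C(y)}{\epsilon}\longrightarrow\sum_{i=1}^nf_i(y),\qquad 0\le\frac{h_1(y)-h_C(y)}{\epsilon}\lesssim1+|y|. \tag{21}$$

Mixing any $\pi\in\Delta$ with $e/n$, with weight $\epsilon/(1-n^{-1/2})$ on the latter, makes its norm at most $C$. This proves the upper bound, and the lower bound is immediate.

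Let $e_i$ be the $i$th unit vector. Write $\pi=(1-s)e_i+su$ with $u\in\Delta$ and $u_i=0$. Passing from $e_i$ to $\pi$ decreases the objective in (3) by

$$s\langle y-x_i,x_i-Xu\rangle+\tfrac12s^2|x_i-Xu|^2. \tag{22}$$

In particular, $f_i(y)>0$ implies that $e_i$ is the unique maximizer over $\Delta$.

Suppose first that some maximizer is not one of the $e_i$. Its norm is less than one, so $h_C(y)=h_1(y)$ for small $\epsilon$. All $f_i(y)$ vanish in this case.

Otherwise, by convexity, the maximizer is a unique $e_i$. The minimum in the definition of $f_i(y)$ is then nonnegative, and $f_j(y)=0$ for $j\ne i$. The norm constraint forces $s\ge\epsilon$. For small $\epsilon$, it permits $s=\epsilon+\epsilon^2$ with $u=e_j$ for any $j\ne i$. By (22), $h_1(y)-h_C(y)=\epsilon f_i(y)+O(\epsilon^2)$ for this fixed $y$. This proves (21).

*Step 2: sensitivity of the expected loss.* Write $y=\theta+g$. Since $X\hat\pi_C=\nabla h_C(y)$, integration by parts gives

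$$\mathcal L(\theta,X\hat\pi_C)=\mathbb E[\langle g,\nabla h_C(y)\rangle-h_C(y)]=\mathbb E[(|g|^2-T-1)h_C(y)].$$

Apply (21) and dominated convergence to the last expression, written as an integral over $y$. Then integrate by parts again. Uniformly over the compact set $X\Delta$, we obtain

$$\frac{\mathcal L(\theta,X\hat\pi_C)-\mathcal L(\theta,X\hat\pi_1)}{\epsilon}\longrightarrow\sum_i\mathbb E[f_i(y)-\langle g,\nabla f_i(y)\rangle]. \tag{23}$$

The function $f_i$ is Lipschitz and positively homogeneous in $y-x_i$. Hence $f_i(y)=\langle y-x_i,\nabla f_i(y)\rangle$ almost everywhere, and the $i$th term in (23) equals

$$\mathbb E\langle\theta-x_i,\nabla f_i(y)\rangle=\mathbb E[f_i(y)\langle\theta-x_i,g\rangle].$$

Where $f_i(y)>0$, we have $\langle x_j-x_i,y-x_i\rangle\le0$ for all $j$. Since $\theta\in X\Delta$, it follows that

$$\langle\theta-x_i,g\rangle=\langle\theta-x_i,y-x_i\rangle-|\theta-x_i|^2\le-|\theta-x_i|^2 .$$

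The limit in (23) is therefore at most

$$-\sum_i|\theta-x_i|^2\,\mathbb Ef_i(\theta+g).$$

At least two columns are vertices of $X\Delta$. For each of them, $f_i$ is positive on an open set because the columns are distinct. The displayed bound is thus negative for every $\theta\in X\Delta$. It is continuous in $\theta$, so it is bounded away from zero on $X\Delta$. The uniform convergence in (23) proves (b). □
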